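\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\spn}{span}

\title{\Large\bf Validation of Negative Controls Without Linearity or Faithfulness: Exact Thresholds for a Categorical Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative controls can remove unmeasured confounding bias, provided that they are valid. Kummerfeld, Lim and Shi gave a test of validity and proved it correct under linearity and tetrad faithfulness, leaving categorical data open. In this paper we allow arbitrary mechanisms and a confounder with $k$ levels, where $k$ is at most the number of joint levels of treatment and outcome. Our tests reweight the data by functions of treatment and outcome. We (1) prove that, for almost every parameter value, disconnected negative controls can be validated whenever the unknown graph among the candidates imposes at least $k$ constraints, and that no test can do so with fewer when the treatment affects the outcome; (2) prove that, if $m$ of $p$ candidates are valid and informative, $3\le m<p$, then validation is possible for \emph{every} parameter value if and only if $2m\ge p+k$, and that below this threshold the ambiguity is exponentially small in $m$; and (3) obtain, above this threshold, simultaneous validation and confidence intervals for the causal effect that are uniformly valid in finite samples.
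\end{abstract}

\section{Introduction}

An observational estimate of a treatment effect can be biased by any common cause of treatment and outcome that was not recorded. Negative control (NC) methods address this problem with auxiliary variables that respond to the unmeasured confounder and are otherwise unrelated to the effect under study. Such variables can reveal the bias \citep{lipsitch}, and a suitable pair of them can remove it \citep{kuroki,miao}.

The difficulty is to know which variables qualify. The DANCE procedure of \citet{kls} searches the data for disconnected negative control triplets (DNCTs). Their Theorem~1 states that, in a simple NC model, a triplet is a DNCT exactly when six tetrads vanish. Simple NC models include both Gaussian structural equation models and categorical Bayesian networks, but the theorem assumes linearity and tetrad faithfulness. Its authors point out that a proof is missing even for binary variables.

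Later work has extended this theorem in several ways. \citet{xie} allow several confounders and more general graphs, while keeping linearity and faithfulness-type conditions. \citet{ying} derive a nonlinear tetrad constraint that is necessary for independence given a latent variable. For categorical data, the procedure of \citet{chen} uses tensor ranks. It assumes that measured variables are not adjacent and have more levels than the latent ones. \citet{mazaheri} recover the graph, up to Markov equivalence and for generic parameters, under a confounder with a known number $k$ of levels. They need no distinguished treatment and outcome, but their guarantee requires on the order of $D^3\log k$ variables when the maximum degree is $D$. A separate literature estimates effects when enough instruments or proxies are valid, typically a majority or plurality \citep{kang,rakshit,jung}.

In this paper we determine when validation is possible under a categorical confounder. First, we remove linearity. The deciding quantity is the number of constraints that the graph among the candidates imposes: $k$ constraints suffice and $k-1$ do not. Neither the graph nor $k$ needs to be known, the graph may be dense, and all candidates may be binary. In particular, the conclusion of the DANCE theorem holds in every categorical simple NC model with $k\le4$, and it cannot hold in general for $k=5$. Second, we remove faithfulness as well. We find the exact number of valid candidates that makes validation possible with no exceptional parameter values, and we bound the error when there are fewer. Third, we use the second result to obtain uniform finite sample guarantees.

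Section~\ref{sec:back} reviews the background. Section~\ref{sec:val} presents two validation tests and their correctness theorems. Section~\ref{sec:search} gives a search algorithm, and Section~\ref{sec:est} treats finite samples and estimation. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses limitations. Formal proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Unmeasured Confounding and Candidate Negative Controls}

Let $T$ be the treatment, $O$ the outcome, and $X=(X_1,\dots,X_p)$ the candidate NCs. The pair $S=(T,O)$ has $s$ levels. A continuous outcome may be binned for the purpose of validation. The unmeasured confounder $U$ has $k\ge2$ levels, and it may encode the joint state of several categorical confounders. Unless stated otherwise, $X\ind S\mid U$. We write
\[
x_u=P(X\in\cdot\mid U=u),\qquad y_u=\big(P(S=\sigma,U=u)\big)_\sigma\in\R^s .
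\]
For a binary treatment, ignorability and positivity given $U$ yield the average treatment effect (ATE)
\begin{equation}\label{eq:ate}
\Delta=\sum_u P(U=u)\{E[O\mid T=1,U=u]-E[O\mid T=0,U=u]\}.
\end{equation}
This is a function of $y_1,\dots,y_k$ that does not depend on their order.

\subsection{Bayesian Networks and Their Constraints}

Suppose that $X_i$ has $d_i\ge2$ levels, and let $N=\prod_i d_i$. For a directed acyclic graph (DAG) $H$ on the candidates, let $\B(H)\subset\R^N$ be the set of distributions that factorize according to $H$. The number of free entries in the conditional probability tables and the number of constraints are
\[
\dim(H)=\sum_i(d_i-1)\prod_{j\in \mathrm{pa}(i)}d_j,\qquad \delta(H)=N-1-\dim(H).
\]
A \emph{trek} is a path without colliders. Two vertices are joined by a trek exactly when they have a common ancestor, each vertex being counted as its own ancestor.

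``Almost every'' refers to Lebesgue measure on the parameters. We often use the fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere. For a polynomial in the tables, it is enough to find one choice of tables, possibly containing zeros, at which it does not vanish.

\subsection{Tetrads, Reweighting, and the Trisecant Lemma}\label{sec:rew}

A \emph{weight} is a real function $w$ of $S$ with $E[w(S)]=1$. It may take negative values. It defines the observable signed measure $P_w=E[w(S)1\{X\in\cdot\}]$, whose integral we denote by $E_w$. Since $X\ind S\mid U$,
\begin{equation}\label{eq:rew}
P_w=\sum_u c_ux_u,\qquad c_u=y_u^\top w,\qquad \sum_uc_u=1 .
\end{equation}
We say that $w$ \emph{isolates} level $u$ if $c$ is the coordinate vector $e_u$. If the $y_u$ are linearly independent, every level is isolated by some weight. The task is to recognize these weights from the data.

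The tetrad test can be read in the same way. In a Gaussian simple NC model, center all variables, scale $T$ to unit variance, and put $v=\cov(X,T)$. The weight $1-t(T^2-1)/2$ changes the covariance matrix of $X$ from $\Sigma$ to $\Sigma-tvv^\top$. If the entries of $v$ are nonzero, some $t$ makes a triplet uncorrelated exactly when its three ratios $\Sigma_{ij}/(v_iv_j)$ agree. This says that the three tetrads involving $T$ vanish, and those involving $O$ are multiples of them.

Recovering latent classes from populations that mix them in different proportions goes back at least to \citet{hui}. The work closest to our approach is that of \citet{kanamori}. They recover mixture components from signed combinations in which a pair of coordinates is independent, under a condition that excludes cancellations, and they study the genericity of that condition for bivariate tables.

We also draw on the classical trisecant lemma \citep{cc}: the span of $k$ general points of an irreducible nondegenerate complex projective variety of codimension at least $k$ contains no other point of the variety. \citet{domanov} used it to prove uniqueness of matrix factorizations whose structure is known. Our graph is unknown, so we adapt the classical tangent space argument to exclude the points of competing models as well.

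\section{The Validation of Negative Controls by Reweighting}\label{sec:val}

\subsection{Definitions and Assumptions}

\begin{definition}[\citealp{kls}]
A \emph{simple NC model} has a DAG $\G$ on $U,T,O,X_1,\dots,X_p$ in which $U$ is a parent of all other vertices. The remaining edges are possibly $T\to O$, and those of an arbitrary DAG $H$ on the candidates. A set of candidates is \emph{disconnected} if no trek in $H$ joins two of its members. A \emph{DNCT} is a disconnected set of size three.
\end{definition}

\begin{definition}
A set of candidates is \emph{valid} if its members are mutually independent given $U$. A candidate $X_i$ is \emph{$\zeta$-separating} if its $k$ conditional means $a_{iu}=E[X_i\mid U=u]$ differ pairwise by at least $\zeta$.
\end{definition}

Disconnected sets are valid. Without faithfulness an edge may have no effect at all, so in that setting the property to be tested is validity. Our first theorem uses Assumption~\ref{as:bn}. Our second uses Assumption~\ref{as:m} in its place.

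\begin{assumption}\label{as:bn}
The data come from a simple NC model that is a Bayesian network. Every variable has a finite number of levels, at least two, and $k\le s$.
\end{assumption}

\begin{assumption}\label{as:m}
The candidates take values in $[0,1]$, and $y_1,\dots,y_k$ are linearly independent. For some $\zeta>0$ there is an unknown valid set of $m$ candidates, each of which is $\zeta$-separating.
\end{assumption}

Under Assumption~\ref{as:m} the candidates may be discrete or continuous. The other $p-m$ candidates may depend in any way on $U$, on each other and on the valid set, including through further unmeasured variables, as long as $X\ind S\mid U$.

\subsection{The Reweighting Test and the Majority Test}

Both tests take as input the distribution of $(X,T,O)$ and a triplet of candidates. Neither takes $k$. Sample versions appear in Section~\ref{sec:est}.

The \emph{reweighting test} looks for the weight that gives the candidates the simplest distribution:
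\begin{enumerate}\itemsep-2pt
\item Let $r$ be the rank of the $N\times s$ table $P$ of $(X,S)$.
\item Say that a DAG $H'$ \emph{fits} if $P_w\in\B(H')$ for some weight $w$. Choose a fitting $H'$ with the largest $\delta(H')$. Complete DAGs always fit.
\item If $\delta(H')<r$, return UNDECIDED. Otherwise return TRUE if the triplet is disconnected in $H'$, and FALSE if it is not.
\end{enumerate}

The \emph{majority test} also takes the number $m$. Write $X^K=\prod_{i\in K}X_i$.
\begin{enumerate}\itemsep-2pt
\item Say that a weight $w$ is \emph{certified} if there is a set $I'$ of $m$ candidates such that $E_w[X^K]=\prod_{i\in K}E_w[X_i]$ for all $K\subseteq I'$.
\item Return TRUE if, for every certified $w$, the margin of $P_w$ on the triplet is the product of its three univariate margins. Otherwise return FALSE.
\end{enumerate}

\subsection{Correctness Without Linearity}

\begin{theorem}\label{thm:gen}
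Suppose that Assumption~\ref{as:bn} holds.
\begin{enumerate}\itemsep-2pt
\item[(a)] If $\delta(H)\ge k$, then for almost every parameter value the reweighting test returns TRUE for every DNCT and FALSE for every other triplet. Moreover, the distributions $P_w$ that lie in the chosen $\B(H')$ are exactly $x_1,\dots,x_k$. Together with $P$ they determine $y_1,\dots,y_k$, and hence the ATE.
\item[(b)] If $\delta(H)<k$, the test returns UNDECIDED for almost every parameter value.
\item[(c)] Let $\delta(H)<k$ and let $\G$ contain $T\to O$. Form $\G^*$ by extending $H$ to a complete DAG, so that $\G^*$ has no DNCT. Any Borel rule based on $P$ that almost never returns TRUE under $\G^*$ also almost never returns TRUE under $\G$.
\end{enumerate}
\end{theorem}

Thus, in graphs with the edge $T\to O$, the reweighting test validates every DNCT that any sound test can validate. We always have $s\ge4$, and one DNCT forces $\delta(H)\ge4$. This gives the following direct counterpart of the DANCE theorem.

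\begin{corollary}\label{cor:four}
Read UNDECIDED as FALSE. In every categorical simple NC model with $k\le4$, for almost every parameter value, the reweighting test returns TRUE exactly for the DNCTs. No test has this property for $k=5$.
\end{corollary}

The next result answers the question of \citet{kls} about their own test, and shows why a different test is needed. That tetrads vanish for binary variables with a binary common cause was already known \citep{danks}.

\begin{proposition}\label{prop:tet}
In a categorical simple NC model, code the levels of each variable by distinct real numbers. For almost every parameter value, the following holds. If $k=2$, the six tetrads vanish exactly for the DNCTs. If $k\ge3$, there is no triplet for which they all vanish.
\end{proposition}

The proofs are in Appendix~\ref{app:gen}, and the reasoning behind Theorem~\ref{thm:gen} is as follows. By \eqref{eq:rew}, the reweighted distributions form the affine space of dimension $k-1$ through $x_1,\dots,x_k$. With $k-1$ free directions, reweighting can satisfy $k-1$ constraints by accident, so that many constraints are no evidence of structure. Once the true graph imposes $k$ constraints, this space meets a model of the same or smaller dimension only at the points $x_u$.

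\subsection{Correctness Without Faithfulness}

Like tetrad faithfulness, Theorem~\ref{thm:gen} excludes a null set of parameters. The next theorem has no such exceptions.

\begin{theorem}\label{thm:all}
Consider the models with $k$ levels that satisfy Assumption~\ref{as:m}.
\begin{enumerate}\itemsep-2pt
\item[(a)] If $2m\ge p+k$, then in every such model the certified weights are exactly those that isolate a level of $U$. The majority test returns TRUE for every valid triplet and FALSE for every other triplet.
\item[(b)] If $3\le m<p$ and $2m<p+k$, no test is correct in all such models. For every $s\ge k$ there are two of them, both simple NC models with binary candidates and positive tables, that have the same observed distribution, while some triplet is a DNCT in the first and is not valid in the second.
\item[(c)] Let $p$ be arbitrary and suppose that $\gamma=k\exp(-m\zeta^2/2)\le1/10$. If two models satisfy the assumption with these $m$ and $\zeta$ and have the same observed distribution, then after relabeling, their laws $x_u$ and $x'_u$ are within total variation distance $5\gamma$ for every $u$.
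\end{enumerate}
\end{theorem}

In part (a), any set that certifies a weight shares $k$ members with the valid set. A nontrivial signed mixture of the $k$ classes cannot make these $k$ variables independent. It can make $k-1$ of them independent, and part (b) exploits this. The first fact is a uniqueness statement of Kruskal type \citep{kruskal,allman}, and separation of means is a standard condition for mixtures of products \citep{gordon}. Comparing two large valid sets through their overlap is familiar from the work of \citet{kang} on instruments.

Part (c) needs neither faithfulness nor a majority. A triplet that is valid in any model of this class that fits the data is within $5\gamma$ of independence at every level of the true confounder, however many candidates are invalid. The proof is a quantitative form of the idea that components with separate supports make a nonnegative factorization unique \citep{donoho}.

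If the valid candidates are also unrelated to the others, we can drop the requirement that all candidates be independent of $(T,O)$ given $U$.

\begin{corollary}\label{cor:any}
Replace $X\ind S\mid U$ by the requirement that, given $U$, the $m$ candidates of Assumption~\ref{as:m} are jointly independent of all other measured variables. If $2m\ge p+k$, then within this class of $k$-level models the observed distribution determines the law of $(U,X,T,O)$ up to relabeling $U$.
\end{corollary}

Here the other candidates may be causes or effects of $T$ and $O$. Every conditional independence given $U$ is then identified, including those that define NCs that are not disconnected. Theorem~\ref{thm:all} and Corollary~\ref{cor:any} are proved in Appendix~\ref{app:all}.

\section{The Local Reweighting Algorithm}\label{sec:search}

The reweighting test examines all DAGs. This can be avoided when a small disconnected set exists. Choose $\ell$ with $2^\ell-\ell-1\ge k$, which requires only an upper bound on $k$. For example, $\ell=3$ serves for $k\le4$, $\ell=4$ for $k\le11$, and $\ell=5$ for $k\le26$.

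\begin{algorithm}[H]
\DontPrintSemicolon
\KwData{The distribution of $(X,T,O)$ and the integer $\ell$}
\KwResult{A collection of triplets, or NONE FOUND}
\For{each set $I$ of $\ell$ candidates}{
 \If{for some weight $w$, the margin of $P_w$ on $I$ is a product of probability distributions}{
 \KwRet{all triplets that are mutually independent under $P_w$}}}
\KwRet{NONE FOUND}
\caption{Local Reweighting}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:search}
Under Assumption~\ref{as:bn}, for almost every parameter value, Algorithm~\ref{alg} returns exactly the DNCTs if $H$ has a disconnected set of size $\ell$, and returns NONE FOUND otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The algorithm solves at most $\binom p\ell$ polynomial systems, whose size does not grow with $p$, and then checks $\binom p3$ tables. For $k\le4$ it is therefore cubic in $p$, as is the search in DANCE.

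\section{Finite Sample Validation and Estimation}\label{sec:est}

Suppose that we have $n$ independent observations, and let $\widehat E$ denote the sample mean.

\subsection{A Consistent Reweighting Test}

A DAG $H'$ fits exactly when $\B(H')$ meets the column space $L$ of $P$. Let $\widehat r$ count the singular values of the empirical table that exceed $n^{-1/3}$, and let $\widehat L$ be the span of their left singular vectors. Declare that $H'$ fits if $\B(H')$ is within distance $n^{-1/3}$ of $\widehat L$.

The empirical table has error $O_P(n^{-1/2})$. Hence $\widehat r=r$ with probability tending to one, and the projections on $\widehat L$ and $L$ differ by $O_P(n^{-1/2})$. Each of the finitely many sets $\B(H')$ is compact, so it either meets $L$ or lies at a positive distance from it. The sample test therefore agrees with the population test with probability tending to one. This guarantee is pointwise.

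\subsection{Uniform Validation and Confidence Intervals}

The majority test admits a uniform guarantee. Let the candidates be binary. Suppose that $k$, $m$ and $\zeta$ are given, together with a bound $W$ such that each level is isolated by a weight with values in $[-W,W]$. For $\alpha\in(0,1)$, put
\[
\eta=W\left\{\sqrt{\frac sn}+\sqrt{\frac{2(k+1)\log(p+1)+2\log(1/\alpha)}{n}}\right\},\qquad \rho=8k(2/\zeta)^k\eta .
\]
A \emph{fitted system} consists of a set $I'$ of $m$ candidates, functions $w_1,\dots,w_k$ of $S$ with values in $[-W,W]$, and numbers $b_{iv}\in[0,1]$ for $i\in I'$ and $v\le k$. We require $|b_{iv}-b_{iv'}|\ge\zeta$ for $v\ne v'$, and
\begin{equation}\label{eq:fit}
\Big|\widehat E[w_v(S)X^K]-\prod_{i\in K}b_{iv}\Big|\le\eta\quad\text{for all $v$ and all $K\subseteq I'$ with $|K|\le k$.}
\end{equation}
We measure the dependence within a triplet $A$ by
\[
D(A)=\max_u\max_{\varnothing\ne K\subseteq A}\Big|E[X^K\mid U=u]-\prod_{i\in K}E[X_i\mid U=u]\Big|,
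\]
which is zero exactly when $A$ is valid. Define $\widehat D(A)$ by replacing each conditional moment with the corresponding $\widehat E[w_u(S)X^K]$, truncated to $[0,1]$. To estimate $y_v$, choose distinct $j(1),\dots,j(k)\in I'$ and set
\[
\phi_v(X)=\prod_{u\ne v}\frac{X_{j(u)}-b_{j(u),u}}{b_{j(u),v}-b_{j(u),u}},\qquad \widehat y_v(\sigma)=\widehat E[\phi_v(X)1\{S=\sigma\}].
\]

\begin{theorem}\label{thm:fin}
Suppose that Assumption~\ref{as:m} holds, that $2m\ge p+k$, and that $\rho\le\zeta/2$. With probability at least $1-\alpha$, a fitted system exists, and every fitted system satisfies, after relabeling,
\[
\max_A|\widehat D(A)-D(A)|\le4\rho,\qquad \max_v\|\widehat y_v-y_v\|_1\le(2/\zeta)^{k-1}\rho .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. On this event, the rule $\widehat D(A)\le4\rho$ accepts all valid triplets and rejects all triplets with $D(A)>8\rho$.

The values of \eqref{eq:ate} over all $(y_v)$ within the stated distance of $(\widehat y_v)$ form a confidence set for the ATE with coverage at least $1-\alpha$. Suppose that $O$ is bounded and that the probabilities $P(T=t,U=u)$ are bounded below. Then \eqref{eq:ate} is Lipschitz near the truth, and for fixed $k,s,\zeta,W,\alpha$ the set has diameter $O(\sqrt{\log p/n})$ as $\log p/n\to0$. Coverage accounts for the selection of the NCs, and it does not require invalid candidates to be detectably invalid.

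\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates the threshold of Theorem~\ref{thm:gen} for binary candidates. The middle rows are the two simulation graphs of \citet{kls}. On their larger graph the tetrad test is correct only for $k=2$, while the reweighting test is correct for all $k\le\min(s,114)$. In the last row no pair of candidates is disconnected, yet the ATE is identified for all $k\le\min(s,2^{p-2})$.

\begin{table}[h]\centering
\begin{tabular}{lccc}\toprule
Graph $H$ & $p$ & $\dim(H)$ & $\delta(H)$\\\midrule
No edges & 3 & 3 & 4\\
One edge & 4 & 5 & 10\\
Disjoint complete DAGs of sizes 2, 3 and 2 & 7 & 13 & 114\\
Complete, without the edge between the last two & $\ge3$ & $2^p-1-2^{p-2}$ & $2^{p-2}$\\\bottomrule
\end{tabular}
\caption{Numbers of constraints for binary candidates.}\label{tab}
\end{table}

For Theorem~\ref{thm:all}, take $p=20$ and $k=4$. Twelve valid separating candidates make validation possible whatever the other eight do, and eleven do not.

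\section{Discussion}\label{sec:disc}

We have shown that linearity can be removed from the DANCE theorem when the confounder is categorical, and that faithfulness can be removed when enough candidates are valid. In both cases the threshold is exact.

Several limitations remain. We do not treat a continuous confounder with nonlinear effects. We require $k\le s$, so with a binary treatment and a binary outcome our tests cover at most four levels. Without the edge $T\to O$, the independence of $T$ and $O$ given $U$ supplies further constraints, and we do not claim that $\delta(H)\ge k$ is then necessary. The two tests that attain the thresholds use exhaustive search, and only Algorithm~\ref{alg} is polynomial in $p$ for fixed $k$. The constants in Theorem~\ref{thm:fin} are conservative, and we have not studied the tests numerically.

Natural next steps are to find the threshold for $k>s$, and to find a polynomial time test that attains $2m\ge p+k$.

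\appendix

\section{Technical Lemmas and Proofs of Theorems~\ref{thm:gen} and~\ref{thm:search}}\label{app:gen}

\begin{lemma}\label{lem:tri}
Let $\Theta\subseteq\R^a$ be open and connected. Let $f:\Theta\to\R^N$ be real analytic, with coordinates summing to one. Suppose that its image spans $\R^N$ and that its Jacobian has rank at least $e$ at some point. Let $Y$ be the image of a subset of $\R^e$ under a polynomial map to $\R^N$, and let $k\ge2$ satisfy $e+k\le N-1$. Then for almost every $(\theta_1,\dots,\theta_k)\in\Theta^k$, every $c\in\R^k$ with $\sum_uc_u=1$ and $\sum_uc_uf(\theta_u)\in Y$ is a coordinate vector.
\end{lemma}

\begin{proof}
Write $f_u=f(\theta_u)$ and $L=\spn(f_1,\dots,f_k)$, and let $D_u$ be the image of the Jacobian at $\theta_u$. Vectors in $D_u$ have coordinate sum zero, so $f_u\notin D_u$. We first show that, on an open set $\Omega\subseteq\Theta^k$ of full measure,
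\begin{equation}\label{eq:dim}
\dim(L+D_u+D_v)\ge e+k+1\quad\text{for all }u\ne v.
\end{equation}
This is the nonvanishing of an analytic minor. By symmetry it suffices to find one point at which it holds for $(u,v)=(1,2)$.

Choose $\theta_1$ so that $D_1$ contains a subspace $D$ of dimension $e$. Since the image of $f$ spans $\R^N$, we can choose $\theta_3,\dots,\theta_k$ in turn so that $V=D+\spn(f_1,f_3,\dots,f_k)$ has dimension $e+k-1\le N-2$. Take linearly independent linear functionals $g,h$ that vanish on $V$.

Suppose that $(g,h)$ has rank at most one on $\spn(f_2)+D_2$ for every $\theta_2$. Then $g(f)\,\partial_jh(f)=h(f)\,\partial_jg(f)$ for all $j$. The function $g(f)$ is nonzero on some ball, and there $h(f)/g(f)$ equals a constant $t$. By analyticity, $h-tg$ vanishes on the whole image of $f$, which is impossible. Hence the rank is two for some $\theta_2$, and \eqref{eq:dim} follows.

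Now let $C$ be the set of $c$ with sum one and at least two nonzero entries. It is a manifold of dimension $k-1$. Define $\Phi(\theta,c)=\sum_uc_uf(\theta_u)$ on $\Omega\times C$. If $c_uc_v\ne0$, the image of $d\Phi$ contains $D_u$, $D_v$, and all vectors of $L$ with sum zero. By \eqref{eq:dim}, $d\Phi$ has rank at least $e+k$ everywhere.

Near any point we can therefore choose a linear map $\pi:\R^N\to\R^{e+k}$ such that $\pi\circ\Phi$ is a submersion. In suitable local coordinates on $\Omega\times C$, which has dimension $ka+k-1$, this map is the projection on the first $e+k$ coordinates. In these coordinates $\Phi^{-1}(Y)$ lies in $\pi(Y)\times\R^{ka-1-e}$. Thus $\Phi^{-1}(Y)$ is covered by countably many locally Lipschitz images of subsets of $\R^{ka-1}$. Its projection to $\Theta^k\subseteq\R^{ka}$ is null.
\end{proof}

Let $f_H$ be the polynomial map from the tables of $H$ onto $\B(H)$. For a set $I$ of candidates, put $N_I=\prod_{i\in I}d_i$ and $e_I=\sum_{i\in I}(d_i-1)$. Expanding $N_I=\prod_{i\in I}\{1+(d_i-1)\}$ gives
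\begin{equation}\label{eq:count}
N_I-1-e_I\ge2^{|I|}-|I|-1 .
\end{equation}

\begin{lemma}\label{lem:bn}
\begin{enumerate}\itemsep-2pt
\item[(i)] On positive tables, $f_H$ has Jacobian rank $\dim(H)$, and its image spans $\R^N$.
\item[(ii)] A disconnected set is mutually independent throughout $\B(H)$. Any other set is dependent for almost every choice of tables.
\item[(iii)] If $\dim(H')\le\dim(H)$ and $f_H(\theta)\in\B(H')$ on a set of positive measure, then $\dim(H')=\dim(H)$ and $\B(H')=\B(H)$.
\item[(iv)] If $I$ is disconnected, then $\delta(H)\ge N_I-1-e_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking conditional probabilities defines a smooth left inverse $g_H$ of $f_H$ on positive distributions. The closure of the image contains all point masses.

(ii) The ancestor sets of the members of a disconnected set are disjoint, and the distribution of their union factorizes over them. If a trek joins two members, let its source hold a fair bit, coded by two of its levels, and let each other vertex on the trek copy that bit. The endpoints are then dependent. Independence is a system of polynomial equations in the tables, so it fails almost everywhere.

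(iii) A distribution factorizes according to a DAG if and only if each variable is independent of its nondescendants given its parents \citep[Theorem~3.27]{lauritzen}. Thus $\B(H')$ is defined within the simplex by polynomial equations. Composed with $f_H$, they vanish on a set of positive measure, and hence identically. So $\B(H)\subseteq\B(H')$.

On positive tables we now have $f_H=f_{H'}\circ(g_{H'}\circ f_H)$, so $g_{H'}\circ f_H$ has rank $\dim(H)$. The two dimensions are therefore equal, and this map has an open image. On that open set $f_{H'}$ takes values in $\B(H)$. The first step, with the roles exchanged, gives $\B(H')\subseteq\B(H)$.

(iv) Marginalization to $I$ is linear, with a kernel of dimension $N-N_I$. By (ii), its composition with $f_H$ is a smooth function of the univariate margins, so it has rank at most $e_I$. Hence $\dim(H)\le N-N_I+e_I$.
\end{proof}

Under Assumption~\ref{as:bn}, the parameters consist of tables $\theta_u$ for $H$ at each level $u$, and a separate block for $(U,T,O)$. We have
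\begin{equation}\label{eq:P}
P=\sum_ux_uy_u^\top,\qquad x_u=f_H(\theta_u).
\end{equation}
The $y_u$ are linearly independent when $S$ is an injective function of $U$, which is possible because $k\le s$. They are therefore independent almost everywhere. Together with Lemma~\ref{lem:bn}(i), this shows that almost everywhere the column space of $P$ is $L=\spn(x_1,\dots,x_k)$, and $r=\min(k,N)$. We work on this set below.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Consider any $H'$ with $\delta(H')\ge\max\{k,\delta(H)\}$. Lemma~\ref{lem:tri} applies with $f=f_H$, $Y=\B(H')$ and $e=\dim(H')$. By \eqref{eq:rew}, almost everywhere, every $P_w\in\B(H')$ is one of the $x_u$. By Lemma~\ref{lem:bn}(iii), $H'$ then fits only on a null set, unless $\delta(H')=\delta(H)$ and $\B(H')=\B(H)$. We discard these finitely many null sets.

(a) Here $k<N$, so $r=k$. The graph $H$ fits, because every level can be isolated. The chosen $H'$ thus has $\delta(H')\ge\delta(H)\ge r$, and so $\B(H')=\B(H)$. By Lemma~\ref{lem:bn}(ii), the two graphs have the same disconnected sets. The $P_w$ in $\B(H')$ are exactly the $x_u$. These are linearly independent, so \eqref{eq:P} determines the $y_u$.

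(b) If $k\ge N$, then $r=N$ exceeds every $\delta(H')$. If $k<N$, then $r=k$, and by the first paragraph no $H'$ with $\delta(H')\ge k>\delta(H)$ fits.

(c) Let $F$ and $F^*$ map the positive parameters of $\G$ and $\G^*$ to $P$. Let $\mathcal R$ be the manifold of $N\times s$ matrices with rank $r=\min(k,N)$ and total sum one. We claim that at almost every parameter, $dF$ maps onto the tangent space of $\mathcal R$.

Since $T\to O$ is present, the block for $(U,T,O)$ parametrizes all positive $(y_u)$ of total sum one, diffeomorphically. With $D_u$ as in Lemma~\ref{lem:tri}, the image of $dF$ therefore consists of the matrices
\begin{equation}\label{eq:tan}
\sum_u\big(x_u\dot y_u^\top+\dot x_uy_u^\top\big),\qquad \dot y_u\in\R^s,\ \dot x_u\in D_u,
\end{equation}
that have total sum zero. If $k\ge N$, then $L=\R^N$, and the first terms already give every matrix with sum zero.

If $k<N$, the tangent space of $\mathcal R$ has the same description with $\dot x_u$ ranging over $\R^N$. The space $D_u+\spn(x_u)$ has dimension $\dim(H)+1$. By Lemma~\ref{lem:bn}(i), each of the other $k-1$ points can be chosen to raise the dimension until it reaches $N$. Since $\dim(H)+k\ge N$, we get $L+D_u=\R^N$ almost everywhere. The part of $\dot x_u$ in $L$ can be absorbed into the first terms of \eqref{eq:tan}. This proves the claim.

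Fix such a parameter. It is also a positive parameter of $\G^*$, with tables that ignore the added parents. Near it both maps take values in $\mathcal R$, since the rank cannot exceed $r$ and cannot drop locally. Both are submersions there, because $F^*$ extends $F$.

Let $\mathcal A$ be the set on which the rule returns TRUE. A submersion is locally a coordinate projection, so by Fubini's theorem a Borel set is locally null exactly when its preimage is. As $(F^*)^{-1}(\mathcal A)$ is null, $\mathcal A$ is null in $\mathcal R$ near $P$. Hence $F^{-1}(\mathcal A)$ is null near the fixed parameter. Countably many such neighborhoods cover almost all parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
If $k\le4$, then $k\le s$. If $H$ has a DNCT, then $\delta(H)\ge4$ by Lemma~\ref{lem:bn}(iv) and \eqref{eq:count}, and part (a) applies. If it has none, parts (a) and (b) show that the test almost never returns TRUE. For $k=5$, apply part (c) to three nonadjacent binary candidates, a binary $T$ and a ternary $O$.
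\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tet}]
The six tetrads have the form
\[
\cov(A,C)\cov(B,R)-\cov(B,C)\cov(A,R),
\]
where $A,B,C$ is an ordering of the triplet and $R\in\{T,O\}$. They are polynomials in the tables.

Let $k=2$. Put $\nu=P(U=1)P(U=2)$, $\lambda_V=E[V\mid U=2]-E[V\mid U=1]$, and $\psi_{VV'}=E\cov(V,V'\mid U)$. Then $\cov(V,V')=\nu\lambda_V\lambda_{V'}+\psi_{VV'}$ and $\psi_{AR}=\psi_{BR}=0$. The tetrad equals $\nu\lambda_R(\psi_{AC}\lambda_B-\psi_{BC}\lambda_A)$, which is zero for a DNCT.

For any other triplet, take a shortest trek in $H$ between two members, say $A$ and $C$. It avoids $B$. Copy along it a fair bit that is independent of $U$, and let $B$ and $T$ copy $U$. Then $\lambda_A=0$ and $\psi_{AC}\lambda_B\lambda_T\ne0$, so the polynomial is not zero.

Let $k\ge3$, and let $U$ be uniform. There are nonconstant uncorrelated functions $g(U)$ and $h(U)$. Let every variable depend only on $U$. Make the conditional means of $A$ and $C$ nonconstant affine functions of $g$, and those of $B$ and $T$ nonconstant affine functions of $h$. The tetrad is then $\cov(A,C)\cov(B,T)\ne0$, whatever the graph.
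\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Fix $I$ with $|I|=\ell$, and let $f$ be the margin of $f_H$ on $I$. Tables that ignore all parents give every positive product distribution. So the image of $f$ spans $\R^{N_I}$, and its Jacobian has rank at least $e_I$ somewhere. By \eqref{eq:count}, Lemma~\ref{lem:tri} applies with $e=e_I$ and with $Y$ the set of product distributions.

Almost everywhere, then, any weight that the algorithm finds isolates a level $u$, and $P_w=x_u$. By Lemma~\ref{lem:bn}(ii), almost everywhere the sets that are mutually independent under $x_u$ are exactly the disconnected ones. Hence $I$ is disconnected and the output is the list of DNCTs. Conversely, if $I$ is disconnected, any isolating weight passes the check.
\end{proof}

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:fin}}\label{app:all}

\begin{lemma}\label{lem:sep}
Let $|J|=k$, and let $a_{iu}\in[0,1]$ satisfy $|a_{iu}-a_{iv}|\ge\zeta>0$ for $i\in J$ and $u\ne v$. For $c\in\R^k$, $b\in\R^J$ and $K\subseteq J$, put
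\[
R_K=\sum_uc_u\prod_{i\in K}a_{iu}-\prod_{i\in K}b_i .
\]
If all $R_K$ vanish, then $c$ is a coordinate vector. If $b\in[0,1]^J$ and all $|R_K|\le\tau$, then for some $u$,
\[
\|c-e_u\|_1\le\tau+4(k-1)(2/\zeta)^k\tau .
\]
\end{lemma}

\begin{proof}
Write $a_u=(a_{iu})_{i\in J}$ and fix $i\in J$. For each $v$, choose a bijection $j$ from $\{1,\dots,k\}\setminus\{v\}$ to $J\setminus\{i\}$, and define
\begin{equation}\label{eq:g}
g_v(z)=\prod_{u\ne v}(z_{j(u)}-a_{j(u),u}),\qquad F_v(z)=(z_i-b_i)g_v(z).
\end{equation}
Then $g_v(a_u)=0$ for $u\ne v$, $|g_v(a_v)|\ge\zeta^{k-1}$, and $F_v(b)=0$. The polynomial $F_v$ is multilinear, say $F_v=\sum_K\beta_Kz^K$. Therefore
\[
c_v(a_{iv}-b_i)g_v(a_v)=\sum_uc_uF_v(a_u)-F_v(b)=\sum_K\beta_KR_K .
\]
Let $u$ minimize $|a_{iu}-b_i|$, so that $|a_{iv}-b_i|\ge\zeta/2$ for $v\ne u$. If all $R_K$ vanish, then $c_v=0$ for $v\ne u$, and $R_\varnothing=0$ gives $c_u=1$.

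In the second case $\sum_K|\beta_K|\le2^k$, so $|c_v|\le2(2/\zeta)^k\tau$ for $v\ne u$. Finally, $|c_u-1|\le|R_\varnothing|+\sum_{v\ne u}|c_v|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $I$ denote the valid set of Assumption~\ref{as:m}.

(a) An isolating weight is certified by $I$. Conversely, let $w$ be certified by $I'$. Since $|I\cap I'|\ge2m-p\ge k$, we can choose $J\subseteq I\cap I'$ of size $k$. For $K\subseteq J$, equation \eqref{eq:rew} and the validity of $I$ give
\[
\sum_uc_u\prod_{i\in K}a_{iu}=E_w[X^K]=\prod_{i\in K}E_w[X_i].
\]
By Lemma~\ref{lem:sep}, $w$ isolates a level. Every level can be isolated, so the test checks independence under each of $x_1,\dots,x_k$ and under no other law.

(b) Choose distinct $t_1,\dots,t_k\in(0,1)$, and put $t'_v=t_v+\epsilon$ for a small $\epsilon>0$. By Lagrange interpolation there is a $k\times k$ matrix $M$ with
\begin{equation}\label{eq:lag}
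\sum_uM_{vu}\,g(t_u)=g(t'_v)\quad\text{for all polynomials $g$ of degree less than $k$.}
\end{equation}
It tends to the identity as $\epsilon\to0$, so it is invertible for small $\epsilon$. The rows of $M$ and of $M^{-1}$ sum to one.

Let $I=\{1,\dots,m\}$, $J=\{i\in I:i>p-m\}$ and $I'=J\cup\{m+1,\dots,p\}$. Then $|J|\le k-1$, $1\notin J$ and $|I'|\ge m$. Write $Q_K(t)$ for the law of independent Bernoulli$(t)$ variables indexed by $K$, and put
\[
z_u=\sum_v(M^{-1})_{uv}\,Q_{I'}(t'_v).
\]
The entries of $Q_J(t)$ are polynomials of degree less than $k$. By \eqref{eq:lag}, the margin of $z_u$ on $J$ is $Q_J(t_u)$.

Define $x_u$ as follows. The candidates in $I'$ have law $z_u$. Independently of them and of each other, $X_1$ is Bernoulli$(t_u^{k-1})$ and the other members of $I\setminus J$ are Bernoulli$(t_u)$. Take positive, linearly independent $y_u$ of total sum one. Define the second model by
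\[
x'_v=\sum_uM_{vu}x_u,\qquad y'_v=\sum_u(M^{-1})_{uv}\,y_u .
\]
For small $\epsilon$, all these vectors are positive and correctly normalized, and the $y'_v$ are linearly independent. Also $\sum_vx'_v(y'_v)^\top=\sum_ux_uy_u^\top$, so the observed distributions agree.

The set $I$ is valid and separating in the first model. The margin of $x'_v$ on $I'$ is $Q_{I'}(t'_v)$, so $I'$ is valid and separating in the second. Each is a simple NC model: include $T\to O$, list the valid set first with no edges inside it, and give each later candidate all earlier ones as parents.

Thus $\{1,2,3\}$ is a DNCT in the first model. In the second, apply \eqref{eq:lag} to $t$, to $t^{k-1}$ and to $t^k-\prod_u(t-t_u)$. The covariance of $X_1$ and $X_2$ under $x'_v$ is
\[
\sum_uM_{vu}t_u^k-(t'_v)^k=-\prod_u(t'_v-t_u)\ne0 .
\]

(c) Assign each observation to the level $u$ whose mean vector $a_u=(a_{iu})_{i\in I}$ is nearest to $(X_i)_{i\in I}$, breaking ties in a fixed way. Let $E_1,\dots,E_k$ be the resulting partition. Under $x_u$, assignment to $v\ne u$ requires
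\[
\sum_{i\in I}(a_{iv}-a_{iu})(X_i-a_{iu})\ge\|a_v-a_u\|_2^2/2 .
\]
By Hoeffding's inequality, this has probability at most $\exp(-\|a_v-a_u\|_2^2/2)\le\exp(-m\zeta^2/2)$. Hence $x_u(E_u)\ge1-\gamma$. Let $\|\cdot\|$ be the total variation norm, under which probability measures have norm one. Integrating $\sum_u\operatorname{sign}(c_u)1_{E_u}$ gives
\begin{equation}\label{eq:iso}
\Big\|\sum_uc_ux_u\Big\|\ge(1-2\gamma)\|c\|_1\quad\text{for all }c\in\R^k.
\end{equation}
The same holds for the $x'_v$. In particular, both families are linearly independent.

Each $x'_v$ is a reweighting of the common observed distribution. So \eqref{eq:rew} gives $x'_v=\sum_uM_{vu}x_u$, where the rows of $M$ sum to one. Likewise $x_u=\sum_vM'_{uv}x'_v$, and $M'M$ is the identity. By \eqref{eq:iso}, every row of $M$ and of $M'$ has $\ell_1$ norm at most $\lambda=1/(1-2\gamma)\le5/4$.

For each $u$ we have $1=\sum_vM'_{uv}M_{vu}$, so some $v$ has $|M_{vu}|\ge1/\lambda$. Different $u$ give different $v$, because $2/\lambda>\lambda$. The other entries of row $v$ have absolute sum at most $\lambda-1/\lambda$. As the row sums to one, it is within $2(\lambda-1/\lambda)$ of $e_u$ in $\ell_1$ norm. Thus
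\[
\tfrac12\|x'_v-x_u\|\le\lambda-\frac1\lambda=\frac{4\gamma(1-\gamma)}{1-2\gamma}\le5\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Take two models with the same observed distribution and with sets $I$ and $I'$. Choose $J\subseteq I\cap I'$ of size $k$. Write $X_J=(X_i)_{i\in J}$, and let $R$ collect all other measured variables, including $S$. In both models $X_J\ind R\mid U$, so \eqref{eq:rew} holds for $X_J$.

A weight that isolates level $v$ in the second model makes $X_J$ mutually independent. By Lemma~\ref{lem:sep}, it isolates some level in the first. Separation shows that different $v$ give different levels. After relabeling, the laws of $X_J$ given $U=v$ agree. With $g_v$ from \eqref{eq:g}, both models satisfy
\[
P(R\in\cdot,\,U=v)=E[g_v(X_J)1\{R\in\cdot\}]/g_v(a_v).
\]
The right side is the same in both, so the joint laws agree.
\end{proof}

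\begin{proof}[Proof of Theorem~\ref{thm:fin}]
For $|K|\le k+1$, let $\mu_K=(E[X^K1\{S=\sigma\}])_\sigma$, and let $\widehat\mu_K$ be its sample version. The error $\|\widehat\mu_K-\mu_K\|_1$ has mean at most $\sum_\sigma\sqrt{P(S=\sigma)/n}\le\sqrt{s/n}$. Changing one observation changes it by at most $2/n$. By the bounded differences inequality \citep{mcdiarmid}, it exceeds its mean by $t$ with probability at most $\exp(-nt^2/2)$. There are at most $(p+1)^{k+1}$ sets $K$. So with probability at least $1-\alpha$,
\begin{equation}\label{eq:ev}
\|\widehat\mu_K-\mu_K\|_1\le\eta/W\quad\text{for all }|K|\le k+1 .
\end{equation}
We work on this event. Note that $W\ge1$, since a weight has mean one.

By \eqref{eq:ev}, the sample and population means of $w(S)X^K$ differ by at most $\eta$, simultaneously for all $w$ bounded by $W$. Hence the valid set $I$, its conditional means, and the isolating weights form a fitted system.

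Now take any fitted system, fix $v$, and put $c_u=y_u^\top w_v$. Choose $J\subseteq I\cap I'$ of size $k$. By \eqref{eq:fit}, Lemma~\ref{lem:sep} applies with $\tau=2\eta$. Since $(2/\zeta)^k\ge4$, there is a level $u(v)$ with
\[
\|c-e_{u(v)}\|_1\le2\eta+8(k-1)(2/\zeta)^k\eta\le\rho-3\eta .
\]
For every $K$ we have $w_v^\top\mu_K=\sum_uc_uE[X^K\mid U=u]$. It follows that
\begin{align}
\big|\widehat E[w_v(S)X^K]-E[X^K\mid U=u(v)]\big|&\le\rho-2\eta &&(|K|\le k+1),\label{eq:m1}\\
\Big|\prod_{i\in K}b_{iv}-E[X^K\mid U=u(v)]\Big|&\le\rho-\eta &&(K\subseteq I',\ |K|\le k).\label{eq:m2}
\end{align}
If $u(v)=u(v')$, then \eqref{eq:m2} gives $|b_{iv}-b_{iv'}|<2\rho\le\zeta$, so $v=v'$. We may therefore relabel so that $u(v)=v$.

Truncation to $[0,1]$ preserves \eqref{eq:m1}. A product of at most three numbers in $[0,1]$ changes by at most $3\rho$ when each changes by at most $\rho$. This proves the bound on $\widehat D$.

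Finally, regard $\phi_v$ as a fixed polynomial. It is multilinear, its coefficients have absolute sum at most $\Lambda=(2/\zeta)^{k-1}$, and its value at $(b_{iu})_{i\in I'}$ is $1\{u=v\}$. By \eqref{eq:m2}, $E[\phi_v(X)\mid U=u]$ is within $\Lambda(\rho-\eta)$ of $1\{u=v\}$. Since $\sum_u\|y_u\|_1=1$, the vector
\[
\big(E[\phi_v(X)1\{S=\sigma\}]\big)_\sigma=\sum_uE[\phi_v(X)\mid U=u]\,y_u
\]
is within $\Lambda(\rho-\eta)$ of $y_v$ in $\ell_1$ norm. By \eqref{eq:ev}, it is within $\Lambda\eta$ of $\widehat y_v$. This proves the second bound.
\end{proof}

\end{document}
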